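# Lower Bounds and Nearly Optimal Sensing Matrices for the Exact Consensus Penalty in Distributed Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how small the consensus penalty of smoothing projection neurodynamic approaches can be when $m$ agents reconstruct an $s$-sparse signal in $R^n$ from $N$ noiseless linear measurements. First, for $2\le s\le n/4$, we prove that exactness for all $s$-sparse signals requires $N\ge\max\{\omega s,\ \nu s\ln(n/s)/24\}$, whatever the sensing matrices are. The numbers $\omega$ and $\nu$ depend only on the penalty and the cuts of the network. Then, for every connected network, we construct matrices that attain this bound up to a factor $\mathcal O(\ln m)$ in $N$, one extra row per agent, and a factor $\mathcal O(\ln^{3.5}m)$ in the penalty. Finally, for Gaussian matrices on a fixed network with $s/n\to0$, we find the sharp threshold $2\chi s\ln(n/s)$ for a given signal, with an explicit $\chi\ge\omega$. The least penalty that preserves the centralized threshold follows in closed form. It is independent of $n$, but at least of order $\sqrt m$ on networks of bounded degree.**

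***Index Terms*—Distributed basis pursuit, exact penalty, lower bound, neurodynamic approach, phase transition.**

## I. Introduction

Exact penalties let a network enforce agreement without exchanging multipliers. Each constraint $x_i=x_j$ is replaced by a term $\Upsilon|x_i-x_j|$, and the parameter $\Upsilon$ is the largest force that a link can exert on one coordinate.

Zhao *et al.* [1] built their distributed smoothing projection neurodynamic approaches (DSPNAs) on this device. Their DSPNA-N solves the penalized problem at the rate $\mathcal O(1/t^2)$. They pass to the original problem by the rule $\Upsilon\ge\sqrt m\max_i l_i$, where $l_i$ is the Lipschitz constant of the $i$th objective [1, Lemma 5]. In their sparse reconstruction example [1, Example 2], each objective is the 1-norm after scaling, and the rule becomes $\Upsilon\ge\sqrt{mn}$. The link amplitudes, the smoothing error, and the stiffness of the dynamics all grow with $\Upsilon$. We therefore ask how far it can be reduced.

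Mota *et al.* [2] solved the same reconstruction problem with multipliers. Ben-Ameur *et al.* [3] characterized exactness of the penalty for scalar unconstrained problems by cut inequalities, and Jung *et al.* [4] related the accuracy of the network Lasso to connectivity. Ji *et al.* [5] analyzed sparse regression with a quadratic consensus penalty. Closest to our model, Richards *et al.* [6] coupled basis pursuit problems along a tree by a 1-norm penalty of unit weight. They allow the agents' signals to differ, but their sufficient conditions give the root enough measurements to recover its own signal. Without a network, the Gaussian threshold is $2s\ln(n/s)$ as $s/n\to0$ [7]. To our knowledge, the tradeoff among the penalty, the topology, and the number of measurements has not been determined. Two obstacles arise.

1) The force that an agent receives from its constraint lies in the row space of its own matrix. A useful force on the support of the signal thus comes with unwanted forces on other coordinates, which the links must carry.
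2) Gaussian matrices can be far from optimal in this respect, so general bounds need other tools.

The contributions are as follows.

1) We give two lower bounds that hold for all sensing matrices and all allocations of the measurements (Theorem 1). With $\mathcal O(s\ln(n/s))$ measurements, a large ring needs a penalty of order $m$.
2) We match these bounds on every connected network, up to powers of $\ln m$ and one row per agent, with no factor depending on $n$ or $s$ (Theorem 2).
3) For a fixed network and $s/n\to0$, we determine the Gaussian threshold with its constant (Theorem 3). In this regime the factor $\sqrt n$ in the rule of [1] is unnecessary, whereas a factor of order $\sqrt m$ is unavoidable at bounded degree.

Section II collects the tools, and Section III states the problem. Section IV contains the theorems and their proofs. Section V evaluates them on specific networks, and Section VI concludes.

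*Notations:* $|x|$, $\|x\|$, and $\|x\|_\infty$ are the 1-norm, the Euclidean norm, and the maximum norm. For a set, $|U|$ is its cardinality. The restriction of $x$ to the coordinates in $S$ is $x_S$. For scalars or vectors $z_i$ indexed by agents, $z(U)=\sum_{i\in U}z_i$. For vectors $z_i$, the *column* $z^j$ lists their $j$th entries. The row space of $A$ is $\operatorname{row}A$. We put $L=\ln(n/s)$, and $C$ denotes absolute constants.

## II. Preliminaries

### A. Graph Theory

The network is a connected undirected graph $(\mathcal V,\mathcal E)$ with $m\ge2$ agents, and $\partial U$ is the set of edges leaving $U\subseteq\mathcal V$. A family of sets is *laminar* if any two members are nested or disjoint. We use Räcke's decomposition theorem in its single-commodity form.

*Lemma 1 [8]:* There is a laminar family $\mathcal T$ of nonempty subsets of $\mathcal V$, containing $\mathcal V$ and all singletons, with the following properties.

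1) Each agent lies in at most $D\le C\ln m$ members.
2) If $z(\mathcal V)=0$ and $|z(U)|\le|\partial U|$ for all $U\in\mathcal T$, then the demand $z\in R^m$ can be routed with flow at most $C\ln^3m$ on each edge. In particular,
$$z^Tu\le C\ln^3m\sum_{\{i,j\}\in\mathcal E}|u_i-u_j|\qquad\forall u\in R^m .$$

Being laminar, $\mathcal T$ has at most $2m$ members.

### B. Sparse Vectors

*Lemma 2:* Let $1\le s\le n/4$, $b=120s$, and $d=\lceil8L+16\rceil$. There are $\Phi_1,\dots,\Phi_d\in\{0,1\}^{b\times n}$, each with exactly one 1 per column, such that
$$|h_S|\le\frac12|h_{S^c}|+\frac2d\sum_{l=1}^d|\Phi_lh|\qquad\forall h\in R^n,\ |S|\le s.\tag{1}$$

*Proof:* By [9] and [10, Th. 13.11], (1) holds if any $k\le2s$ columns of the stacked matrix meet at least $7kd/8$ rows. Place the ones independently and uniformly. As the $kd$ ones of $k$ given columns are revealed, each repeats a row with conditional probability at most $k/b$. By Chernoff's bound, the total failure probability is at most
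$$\sum_{k=1}^{2s}\left(\frac{en}k\right)^k\left(\frac{8ek}b\right)^{kd/8}\le\sum_{k\ge1}(2e)^{-k}<1.\qquad\blacksquare$$

*Lemma 3 [10, Lemma 10.12]:* For $1\le k<n$, there are at least $(n/(4k))^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements.

### C. Gaussian Matrices

A matrix or vector is called Gaussian if its entries are independent standard normal variables. The next lemma is the block form of Gordon's inequality [11].

*Lemma 4 [12], [13]:* Let $A_i\in R^{N_i\times n}$, $e_i\in R^{N_i}$, and $g_i\in R^n$, $i\in\mathcal V$, be independent and Gaussian. For every compact $\mathcal K\subset(R^n)^m$, all weights $a_i>0$, and every $t$,
$$\Pr\Big(\min_{h\in\mathcal K}\sum_ia_i\|A_ih_i\|<t\Big)\le2^m\Pr\Big(\min_{h\in\mathcal K}\sum_ia_i\big(\|e_i\|\|h_i\|+g_i^Th_i\big)<t\Big).$$

We also need the quotient property of Gaussian matrices (see [10, Ch. 11]) with its sharp constant.

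*Lemma 5:* Let $s/n\to0$ and $N=\mathcal O(sL)$, and fix $0<\varepsilon<1$. With probability tending to one, a Gaussian $A\in R^{N\times n}$ satisfies $\|A^T\lambda\|_\infty\ge\sqrt{2(1-\varepsilon)L}\,\|\lambda\|$ for all $\lambda$.

*Proof:* The half-spaces $\{a:a^T\lambda>\sqrt{2(1-\varepsilon)L}\}$ with $\|\lambda\|=1$ have a common Gaussian measure $p$, and $p\ge e^{-(1-\varepsilon/2)L}$ for large $L$. Their VC dimension is at most $N+1$. By the $\varepsilon$-net theorem [14], the $n$ columns of $A$ meet all of them with probability at least $1-\delta$, provided that $np\ge C(N\ln(2/p)+\ln(2/\delta))$. Here $np\ge se^{\varepsilon L/2}$ and $N\ln(2/p)=\mathcal O(sL^2)$, so we may let $\delta\to0$. ∎

## III. Problem

### A. Problem Formulation

Agent $i$ knows $A_i\in R^{N_i\times n}$ and $A_ix^\circ$, where $x^\circ$ has at most $s$ nonzero entries. Let $N=N(\mathcal V)$ and $\Omega_i=\{u:A_iu=A_ix^\circ\}$. Basis pursuit minimizes $|u|$ over $\bigcap_i\Omega_i$. For $\Upsilon>0$, its penalized form is
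$$\min\ \Gamma_\Upsilon(x)=\sum_{i}|x_i|+\Upsilon H(x)\quad\text{s.t.}\quad x\in\bar\Omega=\Omega_1\times\dots\times\Omega_m,\tag{2}$$
where $H(x)=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|$.

*Definition 1:* Let $X^\circ=(x^\circ,\dots,x^\circ)$. The matrices $A_i$ are *$s$-exact at $\Upsilon$* if $X^\circ$ solves (2) for every $s$-sparse $x^\circ$.

DSPNA-N is the system
$$\dot x=\frac\alpha t\big(\Pi_{\bar\Omega}(y)-x\big),\qquad\dot y=-\frac t\alpha\nabla_x\hat\Gamma_\Upsilon(x,\mu),\qquad x(t_0)\in\bar\Omega,$$
where $t_0>0$, $\Pi_{\bar\Omega}$ is the projection, and $\hat\Gamma_\Upsilon$ replaces each absolute value by its Huber approximation of width $\mu(t)$. Take $\alpha\ge2$ and a common smooth decreasing width with $\int_{t_0}^\infty t\mu\,dt<\infty$. Then $x(t)\in\bar\Omega$, and by [1, Th. 2 and Remark 1],
$$\Gamma_\Upsilon(x(t))-\min_{\bar\Omega}\Gamma_\Upsilon=\mathcal O(1/t^2).\tag{3}$$

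*Remark 1:* No penalty is exact for all matrices. Take two agents with $A_1=(1,0)$, $A_2=(1,\varepsilon)$, and $x^\circ=(1,1)^T$, which is the only point of $\Omega_1\cap\Omega_2$. The feasible pair $x_1=(1,0)^T$, $x_2=(1+\varepsilon,0)^T$ has value $2+(1+\Upsilon)\varepsilon$, which is below $\Gamma_\Upsilon(X^\circ)=4$ for small $\varepsilon>0$. Thus [1, Lemma 5] needs a further hypothesis when the local sets differ, because the average of the $x_i$ need not be feasible.

### B. Dual Reformulation

Define
$$c(U)=|U|+\Upsilon|\partial U|,\qquad r(u)=|u|+\Upsilon\sum_{\{i,j\}\in\mathcal E}|u_i-u_j|,$$
$$P=\{z\in R^m:|z(U)|\le c(U)\ \ \forall U\subseteq\mathcal V\},\qquad B=\{\sigma\in P:\sigma(\mathcal V)=m\}.$$
Then $\Gamma_\Upsilon(x)=\sum_jr(x^j)$, and $B$ contains the all-ones vector $\mathbf 1$. Applying the definition of $P$ to $U$ and to its complement gives
$$\big|\sigma(U)-|U|\big|\le\Upsilon|\partial U|\qquad\forall\sigma\in B.\tag{4}$$

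*Lemma 6:*

1) $r(u)=\max_{z\in P}z^Tu$.
2) Let $x^\circ=\xi\in\{0,\pm1\}^n$ have exactly $s$ nonzero entries. There are $v_i\in\operatorname{row}A_i$ with $\|v(U)\|_\infty\le c(U)$ for all $U$, such that the numbers $\sigma_i=v_i^T\xi/s$ satisfy $\sigma\in P$ and $\min_{\bar\Omega}\Gamma_\Upsilon=s\,\sigma(\mathcal V)$.

*Proof:* 1) We use the coarea argument, as in [3]. Since $r$ is a norm, it suffices to show that $P$ is its dual ball. Testing with signed indicator vectors shows that the dual ball lies in $P$. Conversely, for $z\in P$,
$$z^Tu=\int_0^\infty\big[z(\{u>t\})-z(\{u<-t\})\big]dt\le\int_0^\infty\big[c(\{u>t\})+c(\{u<-t\})\big]dt=r(u).$$

2) By 1) and linear programming duality, the value of (2) is the maximum of $\sum_iv_i^T\xi$ over all $v_i\in\operatorname{row}A_i$ whose columns $v^j$ lie in $P$. Take a maximizer. Then $\sigma=s^{-1}\sum_j\xi_jv^j$ lies in $P$, which is convex and symmetric. ∎

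### C. Network Parameters

Call a nonempty set $W\subseteq\mathcal V$ *autonomous* if $\Upsilon|\partial W|\le|W|/2$. Let $\nu$ be the largest number of disjoint autonomous sets. Since $\mathcal V$ is autonomous, $\nu\ge1$. Let
$$\omega=\min_{\sigma\in B}\ \max_{\mathcal P}\ \sum_{U\in\mathcal P}\frac{\sigma(U)^2}{c(U)^2},\tag{5}$$
where $\mathcal P$ ranges over families of disjoint nonempty subsets of $\mathcal V$. For measurement shares $\pi_i>0$ with $\pi(\mathcal V)=1$, let
$$\chi=\min_{\sigma\in B}\ \max_{U\ne\emptyset}\ \frac1{c(U)^2}\sum_{i\in U}\frac{\sigma_i^2}{\pi_i}.\tag{6}$$
One may read $\sigma_i$ as the force that the measurements of agent $i$ supply on the support of the signal. By the Cauchy–Schwarz inequality, a minimizer in (6) satisfies $\sigma(U)^2\le\pi(U)\chi c(U)^2$. Hence $\chi\ge\omega$.

## IV. Main Results

### A. Lower Bounds for All Sensing Matrices

*Theorem 1:* Let $2\le s\le n/4$. If the matrices $A_i$ are $s$-exact at $\Upsilon$, then
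$$N\ge\omega s\qquad\text{and}\qquad N\ge\frac{\nu sL}{24}.$$

*Proof: First Bound:* Draw $\xi$ uniformly from the vectors in $\{0,\pm1\}^n$ with $s$ nonzero entries, so that $\mathbb E\xi\xi^T=(s/n)I$. For each $\xi$, take $v$ and $\sigma$ from Lemma 6. The optimal value is $ms$ by exactness, so $\sigma\in B$. Therefore $\bar\sigma=\mathbb E\sigma\in B$.

Let $\Pi_U$ be the orthogonal projection onto $\sum_{i\in U}\operatorname{row}A_i$. This space contains $v(U)$ and has dimension at most $N(U)$. Thus
$$|\sigma(U)|=\frac{|v(U)^T\Pi_U\xi|}s\le\frac{\sqrt n\,c(U)}s\|\Pi_U\xi\|,\qquad\mathbb E\|\Pi_U\xi\|^2\le\frac{sN(U)}n .$$
It follows that $\bar\sigma(U)^2/c(U)^2\le N(U)/s$. Summing over any disjoint family gives $\omega\le N/s$.

*Second Bound:* It suffices to prove $N(W)\ge sL/24$ for each autonomous $W$. Let $Y=\bigcap_{i\in W}\ker A_i$, $h\in Y$, and $|S|\le s$. Take $x^\circ=-h_S$, and move the agents of $W$ from $x^\circ$ to $x^\circ+h$. The objective cannot decrease, so
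$$0\le|W|\big(|h_{S^c}|-|h_S|\big)+\Upsilon|\partial W||h|\le\frac{|W|}2\big(3|h_{S^c}|-|h_S|\big).$$
For $z$ supported on $S$, this gives $|z|\le|(z+h)_S|+|h_S|\le3|z+h|$. Hence the quotient 1-norm on $R^n/Y$ is at least $|z|/3$ on $s$-sparse vectors $z$.

We finish with the volume argument of [15]. Let $k=\lfloor s/2\rfloor\ge s/3$, and divide the indicator vectors of the sets in Lemma 3 by $k$. Their differences are $s$-sparse and have 1-norm greater than one. Their images therefore lie in the unit ball of $R^n/Y$ and are more than $1/3$ apart. Since $\dim(R^n/Y)\le N(W)$, comparing volumes yields
$$7^{N(W)}\ge\left(\frac n{4k}\right)^{k/2}\ge\left(\frac ns\right)^{s/12}.$$
As $12\ln7<24$, the claim follows. ∎

*Remark 2:* The bounds are not specific to DSPNAs. Suppose that $X^\circ$ solves the problem with the hard constraints $x_i=x_j$, with multipliers whose entries are at most $\Upsilon$ in magnitude. Then $\Gamma_\Upsilon$ dominates the Lagrangian, so $X^\circ$ solves (2). Our lower bounds on $\Upsilon$ thus also apply to the optimal multipliers of primal–dual methods.

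### B. Nearly Optimal Sensing Matrices for Every Network

*Theorem 2:* Let $2\le s\le n/4$ and $\Upsilon>0$, and compute $\omega$ and $\nu$ at $\Upsilon$. There are matrices $A_i$, each with at least one row, such that
$$N\le m+Cs(\omega+\nu L)\ln m\tag{7}$$
and the following holds. For every $\Upsilon'\ge C\Upsilon\ln^{3.5}m$, every $s$-sparse $x^\circ$, and every $x\in\bar\Omega$ with average $\bar x$,
$$\Gamma_{\Upsilon'}(x)-\Gamma_{\Upsilon'}(X^\circ)\ge\frac m3|\bar x-x^\circ|+\frac{\Upsilon'}2H(x).\tag{8}$$
In particular, $X^\circ$ is the unique solution of (2) at $\Upsilon'$.

The construction first compresses the signal by the matrices $\Phi_l$ and then shares each compressed vector among a group of agents. The next lemma does the sharing. It is a Kashin-type representation (compare [16]) in which the partial sums over all members of $\mathcal T$ are controlled. Quantities indexed by $I$ are extended by zero outside $I$.

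*Lemma 7:* Let $\emptyset\ne I\subseteq\mathcal V$. For $i\in I$, let $\tau_i>0$, let $N_i\ge b/m$ be an integer, and put $w_i=b\tau_i^2/N_i$. Assume $w(I)\le\tau(I)^2/100$. Then there are $O_i\in R^{N_i\times b}$ such that every $\lambda\in[-1,1]^b$ admits vectors $p_i\in\operatorname{row}O_i$ with
$$p(I)=\tau(I)\lambda,\qquad\|p(U)\|_\infty\le82\sqrt{\ln m}\,\big(\sqrt{w(U)}+\tau(U)\big)\quad\forall U\in\mathcal T .$$

*Proof:* Put $\beta(U)=\sqrt{w(U)}+\tau(U)$, and consider the compact convex set
$$\mathcal Z=\big\{z\in R^I:z(I)=0,\ |z(U)|\le8\sqrt{\ln m}\,\beta(U)\ \ \forall U\in\mathcal T\big\}.$$
For $h\in(R^b)^I$, define
$$M(h)=\sqrt b\sum_i\tau_i\|h_i\|,\qquad\psi(h)=\sum_{j=1}^b\max_{z\in\mathcal Z}z^Th^j .$$
It suffices to find $O_i$ such that $M\le10\psi$ on $\prod_i\ker O_i$. Indeed, we then have $\sum_i\tau_i\lambda^Th_i\le10\psi(h)$ on that subspace. By the separation theorem, $\tau_i\lambda=p_i+z_i$ with $p_i\in\operatorname{row}O_i$ and all $z^j\in10\mathcal Z$. This gives both conclusions.

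Let the $O_i$ be independent and Gaussian, and set
$$\mathcal K=\{h:M(h)=1,\ \psi(h)\le1/10\},\qquad F(h)=\sqrt b\sum_i\frac{\tau_i}{N_i}|O_ih_i| .$$
On $\mathcal K$ we have $\mathbb EF(h)=\sqrt{2/\pi}$. Symmetrization and contraction [17], applied to the independent rows, give
$$\mathbb E\sup_{\mathcal K}(\mathbb EF-F)\le2\,\mathbb E\sup_{h\in\mathcal K}\sum_i\gamma_i^Th_i,\tag{9}$$
where $\gamma_i=\sqrt{w_i}\,g_i$ with independent Gaussian $g_i\in R^b$.

Write $\gamma_i=\tau_i\gamma(I)/\tau(I)+\zeta_i$. Each column $\zeta^j$ sums to zero, and $\zeta^j(U)$ is a centered normal variable with standard deviation at most $\beta(U)$. Let $J=\{j:\zeta^j\notin\mathcal Z\}$. A union bound over $\mathcal T$ gives $q:=\Pr(j\in J)\le2m^{-31}$. For $h\in\mathcal K$, split the sum in (9) into three parts.

1) The terms containing $\gamma(I)$ contribute at most $\|\gamma(I)\|/(\tau(I)\sqrt b)$. The mean of this bound is at most $\sqrt{w(I)}/\tau(I)\le1/10$.
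2) The columns of $\zeta$ outside $J$ contribute at most $\psi(h)\le1/10$.
3) The columns in $J$ contribute at most $T=\max_i\|(\zeta_i)_J\|/(\tau_i\sqrt b)$. By the Cauchy–Schwarz inequality, $\mathbb E\|(\zeta_i)_J\|^2\le b\,\beta(\{i\})^2\sqrt{3q}$. Also, $N_i\ge b/m$ gives $\beta(\{i\})\le2\sqrt m\,\tau_i$. Hence $\mathbb ET^2\le4m^2\sqrt{3q}<1/100$.

Thus (9) is at most $0.6<\sqrt{2/\pi}$, and some realization has $F>0$ throughout $\mathcal K$. If a point of $\prod_i\ker O_i$ had $M>10\psi$, a multiple of it would lie in $\mathcal K$ and have $F=0$. This is impossible. ∎

*Proof of Theorem 2:* Fix $\mathcal T$ from Lemma 1, the $\Phi_l$ from Lemma 2, and a minimizer $\sigma$ in (5).

*Cells:* Call a member of $\mathcal T$ *heavy* if it contains an autonomous member of $\mathcal T$, possibly itself, and *light* otherwise. The minimal autonomous members are disjoint, and each lies in at most $D$ members. So there are at most $\nu D$ heavy sets.

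Group the agents according to the smallest heavy set containing them, and call the groups *cells*. There are at most $\nu D$ cells, and each heavy set is a union of cells. A heavy set that meets a light set must contain it, so each light set lies in one cell. A cell is therefore either a heavy singleton or a disjoint union of maximal light sets.

*Weights:* Give each cell $Q$ the weight $|\sigma(Q)|$. Unless $Q$ is a heavy singleton, divide this weight among its maximal light sets $U$ in proportion to $|\sigma(U)|$. Continue in the same way down $\mathcal T$ to the singletons, dividing a zero weight into zeros. By the triangle inequality, the resulting $\tau_i\ge0$ satisfy
$$\tau(Q)=|\sigma(Q)|,\qquad\tau(U)\le|\sigma(U)|\le c(U)\quad\text{for light }U.\tag{10}$$
Put $\rho_i=\sum_{U\ni i,\ U\text{ light}}\tau(U)/c(U)^2$. The family $\mathcal T$ splits by depth into at most $D$ families of disjoint sets, so
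$$\sum_i\tau_i\rho_i=\sum_{U\text{ light}}\frac{\tau(U)^2}{c(U)^2}\le D\omega.\tag{11}$$

*Matrices:* Order the agents so that each member of $\mathcal T$ is consecutive. In each cell with $\tau(Q)>0$, lay out its agents in this order as intervals of lengths $\tau_i$ filling $[0,\tau(Q)]$. Cut this segment into $d$ equal *slices*, labeled $1,\dots,d$.

For a slice $I$, let $l(I)$ be its label, and let $\tau_i^I$ be the length of its overlap with agent $i$. We identify $I$ with the set of agents having $\tau_i^I>0$. For these agents, set
$$N_i^I=\left\lceil b\left(\tau_i^I\rho_i+\frac{100\,\tau_i^I}{\tau^I(I)}+\frac1m\right)\right\rceil,\qquad w_i^I=\frac{b(\tau_i^I)^2}{N_i^I}.$$
The second and third terms ensure the hypotheses of Lemma 7. If $U$ is light and $i\in U\cap I$, the first term gives $w_i^I\le\tau_i^Ic(U)^2/\tau(U)$. Hence
$$w^I(U)\le c(U)^2\quad\text{for light }U.\tag{12}$$

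Take $O_i^I$ from Lemma 7. Let $A_i$ be the stack of the matrices $O_i^I\Phi_{l(I)}$ over the slices that contain $i$. An agent of weight zero receives one arbitrary row.

There are at most $\nu Dd$ slices. The ceilings and the arbitrary rows together add at most $m+\nu Dd$ rows. By (11),
$$N\le bD\omega+101\,b\nu Dd+m+\nu Dd,$$
which is (7).

*Forces Across Cuts:* Let $\lambda_1,\dots,\lambda_d\in[-1,1]^b$ and $u=d^{-1}\sum_l\Phi_l^T\lambda_l$. Each $\Phi_l^T$ has a single 1 in each row, so it does not increase the maximum norm. In particular, $\|u\|_\infty\le1$.

For each slice $I$ of a cell $Q$, apply Lemma 7 to $\operatorname{sgn}(\sigma(Q))\lambda_{l(I)}$ to obtain vectors $p_i^I$. Put
$$v_i=\sum_I\Phi_{l(I)}^Tp_i^I\in\operatorname{row}A_i .$$
Then $v(Q)=\sigma(Q)u$ for every cell. For a heavy set $W$, (4) gives
$$\big\|v(W)-|W|u\big\|_\infty\le\Upsilon|\partial W|.$$
In particular, $v(\mathcal V)=mu$.

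A light set $U$ occupies an interval of length $\tau(U)$ in its cell. The slices inside this interval contribute at most $\tau(U)$ in total to $\|v(U)\|_\infty$. At most two other slices overlap it. By Lemma 7, (10), and (12), each of them contributes at most $164\sqrt{\ln m}\,c(U)$. Since $U$ is not autonomous, $c(U)\le3\Upsilon|\partial U|$. Therefore
$$\big\|v(U)-|U|u\big\|_\infty\le C\sqrt{\ln m}\,\Upsilon|\partial U|.$$

We may now apply Lemma 1 to each column of $(u-v_i)_i$. With $K=C\ln^{3.5}m$, every $h\in\prod_i\ker A_i$ satisfies
$$u^Th(\mathcal V)=\sum_i(u-v_i)^Th_i\le K\Upsilon H(h).\tag{13}$$

*Error Bound:* Let $h=x-X^\circ$, $\eta=h(\mathcal V)=m(\bar x-x^\circ)$, and $S=\operatorname{supp}x^\circ$. Choose $\lambda_l=\operatorname{sgn}(\Phi_l\eta)$ in (13). Then (1) gives $|\eta_S|\le\frac12|\eta_{S^c}|+2K\Upsilon H(x)$. Since $\sum_i|x_i|\ge|mx^\circ+\eta|$,
$$\begin{aligned}\Gamma_{\Upsilon'}(x)-\Gamma_{\Upsilon'}(X^\circ)&\ge|\eta_{S^c}|-|\eta_S|+\Upsilon'H(x)\\&\ge\frac13|\eta|+\Big(\Upsilon'-\frac83K\Upsilon\Big)H(x).\end{aligned}$$
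For $\Upsilon'\ge6K\Upsilon$, this yields (8). ∎

*Remark 3:* With these matrices and the penalty $\Upsilon'$, (3) and (8) show that DSPNA-N satisfies $|x_i(t)-x^\circ|=\mathcal O(1/t^2)$ for every agent.

### C. Sharp Threshold for Gaussian Sensing Matrices

*Theorem 3:* Fix the network, $\Upsilon>0$, the shares $\pi$, and $\theta>0$. Let $n\to\infty$ with $1\le s=o(n)$ and $N_i/(2sL)\to\theta\pi_i$. Let the $A_i$ be independent and Gaussian, and let $x^\circ$ be deterministic with exactly $s$ nonzero entries. With probability tending to one, the following hold.

1) If $\theta>\chi$, then $X^\circ$ is the unique solution of (2).
2) If $\theta<\chi$, then $X^\circ$ is not a solution. If in addition $x^\circ\in\{0,\pm1\}^n$, every solution satisfies $m^{-1}\sum_i|x_i-x^\circ|\ge\delta|x^\circ|$, where $\delta>0$ does not depend on $n$ or $s$.

*Proof:* Let $S=\operatorname{supp}x^\circ$ and $\xi=\operatorname{sgn}x^\circ$.

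1) Take a minimizer $\sigma$ in (6) and $\theta'\in(\chi,\theta)$. Choose $w_i>\sigma_i^2/\pi_i$ such that $w(U)\le\theta'c(U)^2$ for all $U$. Use the points $\xi_j\sigma\in P$, $j\in S$, in Lemma 6 to obtain
$$\Gamma_\Upsilon(X^\circ+h)-\Gamma_\Upsilon(X^\circ)\ge\sum_i\sigma_i\xi^Th_i+\sum_{j\notin S}r(h^j).$$
Hence every nonzero $h$ that does not increase the objective has a positive multiple in the compact set
$$\mathcal K=\Big\{h:\ \sum_i\sqrt{w_i}\|h_i\|=1,\ \ \sum_{j\notin S}r(h^j)\le\sum_i\sqrt{s\pi_iw_i}\,\|h_i\|\Big\}.$$
We must show that $\mathcal K$ misses $\prod_i\ker A_i$.

Let $e_i$ and $g_i$ be as in Lemma 4. Let $J$ consist of $S$ and all $j$ such that $|\sum_{i\in U}\sqrt{w_i}\,g_{i,j}|>\sqrt{2Lw(U)}$ for some $U$. For $j\notin J$, the column $(\sqrt{w_i}\,g_{i,j})_i$ lies in $\sqrt{2\theta'L}\,P$. Its inner product with $h^j$ is thus at least $-\sqrt{2\theta'L}\,r(h^j)$. Consequently, on $\mathcal K$,
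$$\sum_i\sqrt{w_i}\big(\|e_i\|\|h_i\|+g_i^Th_i\big)\ge\min_i\Big(\|e_i\|-\sqrt{2\theta'\pi_isL}-\|(g_i)_J\|\Big).\tag{14}$$

If $g$ is standard normal and $E$ is an event with $\Pr(E)\le\Pr(|g|>t)$, then
$$\mathbb E[g^2;E]\le\mathbb E[g^2;|g|>t]\le(t+1)e^{-t^2/2}.$$
Summing over $U$ and $j$ with $t=\sqrt{2L}$ gives
$$\mathbb E\|(g_i)_J\|^2\le s+2^m(\sqrt{2L}+1)s=o(sL).$$
Also, $\|e_i\|^2/(2sL)\to\theta\pi_i$ in probability. So the right side of (14) tends to infinity in probability. By Lemma 4, $\sum_i\sqrt{w_i}\|A_ih_i\|\ge1$ on $\mathcal K$ with probability tending to one.

2) Optimality of $X^\circ$ depends only on the row spaces and on $\partial\Gamma_\Upsilon(X^\circ)$, and the latter depends only on $\xi$. We may therefore take $x^\circ=\xi$. Choose $\varepsilon>0$ with $\theta'=\theta(1+\varepsilon)/(1-\varepsilon)<\chi$. With probability tending to one, Lemma 5 holds for the stacked matrix, and $\|A_i\xi\|^2\le2(1+\varepsilon)\theta\pi_is^2L$ for all $i$.

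Take $v_i=A_i^T\lambda_i$ and $\sigma$ from Lemma 6. Apply Lemma 5 to the vector with blocks $\lambda_i$ for $i\in U$ and zero elsewhere. This gives $2(1-\varepsilon)L\sum_{i\in U}\|\lambda_i\|^2\le c(U)^2$. Since $|\sigma_i|\le\|\lambda_i\|\|A_i\xi\|/s$,
$$\sum_{i\in U}\frac{\sigma_i^2}{\pi_i}\le\theta'c(U)^2\qquad\forall U.\tag{15}$$

The points of $P$ satisfying (15) form a compact set that is independent of $n$ and $s$. It is disjoint from $B$, because $\theta'<\chi$. Hence $\sigma(\mathcal V)\le(1-\delta)m$ on this set for some $\delta>0$. By Lemma 6, the optimal value of (2) is at most $(1-\delta)ms$, whereas $\Gamma_\Upsilon(X^\circ)=ms$. Finally, every solution satisfies $\sum_i|x_i-\xi|\ge ms-\sum_i|x_i|\ge\delta ms$. ∎

*Corollary 1:* We have $\chi\ge1$. Equality holds, so that the centralized threshold $2sL$ is preserved, if and only if
$$\Upsilon\ge\Upsilon_c:=\max_{\emptyset\ne U\subsetneq\mathcal V}\frac{m\sqrt{\pi(U)}-|U|}{|\partial U|}.\tag{16}$$

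*Proof:* By the Cauchy–Schwarz inequality, the term $U=\mathcal V$ in (6) is at least one, with equality only for $\sigma=m\pi$. For this vector, all terms are at most one exactly when $m\sqrt{\pi(U)}\le c(U)$ for all $U$. This condition is (16). It also implies $m\pi\in B$, since $\pi(U)\le\sqrt{\pi(U)}$. ∎

*Remark 4:* Let $\Upsilon<\Upsilon_c$ and $1<\theta<\chi$. With probability tending to one, basis pursuit has the unique solution $x^\circ$, by Theorem 3 applied at $\Upsilon_c$. Yet the value of (2) at $\Upsilon$ is below $m|x^\circ|$, so none of its solutions is a consensus point. By (3) and coercivity, every trajectory of DSPNA-N then has $\liminf_{t\to\infty}H(x(t))>0$.

## V. Examples

The values below are derived from the formulas, not from simulations.

*Example 1 (Bounded Degree):* Let all degrees be at most $\Delta$. Taking the singletons in (5) gives
$$\chi\ge\omega\ge\frac m{(1+\Delta\Upsilon)^2}.\tag{17}$$
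Hence any $s$-exact matrices with $2\le s\le n/4$ need $\Upsilon\ge(\sqrt{ms/N}-1)/\Delta$. For Gaussian matrices, $\Upsilon_c\ge(\sqrt m-1)/\Delta$ for all shares.

Conversely, suppose that $|\partial U|\ge a\sqrt{\min\{|U|,m-|U|\}}$ for all $U$, as on square grids and expanders. With equal shares, (16) gives $\Upsilon_c\le\sqrt m/a$. On these networks, the factor $\sqrt m$ in the rule of [1] has the right order for Gaussian matrices.

*Example 2 (Ring):* An arc of $\lceil4\Upsilon\rceil$ agents is autonomous. By Theorem 1, all $s$-exact matrices satisfy
$$N\ge\left\lfloor\frac m{\lceil4\Upsilon\rceil}\right\rfloor\frac{sL}{24}.$$
On a large ring, a budget $N=\mathcal O(sL)$ therefore forces a penalty of order at least $m$.

With equal shares, convexity and symmetry show that $\sigma=\mathbf 1$ is optimal in (6). Thus
$$\chi=\max\Big\{1,\ \max_{1\le k<m}\frac{mk}{(k+2\Upsilon)^2}\Big\},$$
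and $\Upsilon_c=m/8$ when $4$ divides $m$. For $m=64$, the penalties $1,2,4,8$ multiply the centralized Gaussian threshold by $8,4,2,1$, respectively.

*Example 3 (Expanders):* Fix $a$ and $\Delta$. Suppose that all degrees are at most $\Delta$ and that $|\partial U|\ge a|U|$ whenever $|U|\le m/2$. For $\Upsilon\ge1/a$, every autonomous set has more than $m/2$ agents, so $\nu=1$. Taking $\sigma=\mathbf 1$ in (5) gives $\omega\le1+m/(a\Upsilon)^2$.

If $m\le sL$, Theorem 2 then provides $\mathcal O(sL\ln m)$ measurements that are $s$-exact at a penalty
$$\mathcal O\big((1+\sqrt{m/L})\ln^{3.5}m\big).$$
By Example 1, the term $\sqrt{m/L}$ is optimal at this budget, up to powers of $\ln m$.

Now fix a large $m$, apply Theorem 2 with $\Upsilon=1/a$ and the least admissible $\Upsilon'$, and let $n/s\to\infty$. The constructed matrices recover all $s$-sparse signals from $\mathcal O(sL\ln m)$ measurements. At the same penalty, (17) and Theorem 3 show that Gaussian matrices need at least a constant times $msL/\ln^7m$ measurements, even for one signal. They are therefore suboptimal by a factor of order at least $m/\ln^8m$.

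## VI. Conclusion

For noiseless distributed basis pursuit, two cut parameters govern how far the exact penalty can be reduced. About $s(\omega+\nu\ln(n/s))$ measurements are necessary for all matrices. That number is also sufficient, up to one row per agent and powers of $\ln m$ in the count and the penalty. On a fixed network with $s/n\to0$, Gaussian matrices have the threshold $2\chi s\ln(n/s)$ with $\chi\ge\omega$, so they pay the logarithm on the first term as well.

Our construction is probabilistic, and we do not know whether its powers of $\ln m$ can be removed. The sharp Gaussian constant for networks that grow with $n$ also remains open.
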